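# Flat Sensitivity Curves in Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensitivity curve shows how a causal conclusion changes as an assumption is violated, and a curve that is flat at the origin is naturally read as evidence of robustness. In this paper, we determine how flat such curves can be in acyclic linear Structural Causal Models (SCMs) with generic parameters. For every $r$, we construct an identified model on $8r+6$ nodes, with one untestable violation $\epsilon$, whose sensitivity curve is exactly $\lambda(0)+C\epsilon^r$ with $C\neq0$. Hence no fixed number of derivatives can certify robustness. We then prove that this linear growth is optimal. With $n$ nodes and $k$ violations, no smooth estimand of a path coefficient has generic bias of order above $k(n-2)+1$, unless the coefficient is identified up to finitely many values without the disputed assumptions. A second construction, with testable violations, reaches order $k(n-k-5)$, so the bound is asymptotically sharp for $k=o(n)$.

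## 1. Introduction

An observational study draws causal conclusions by declaring certain effects and certain confounders absent. Few investigators believe these declarations to be exact. They rely instead on the hope that a small violation causes only a small bias, so the rate at which bias grows with the violation matters.

The debate over M-bias gives an example. Should a study of smoking and lung cancer adjust for seat-belt use, which may be a collider between two unobserved attitudes? Ding & Miratrix (2015) observed that, in a linear model, the resulting bias is proportional to a product of four correlations, and argued that this makes it small in many applications. Their argument concerns the *order* of the bias. Each violated assumption contributes one small factor.

Much of sensitivity analysis works at first order, measuring or minimizing the derivative of an estimate with respect to a misspecification (Andrews et al., 2017; Armstrong & Kolesár, 2021; Bonhomme & Weidner, 2022). Mackey et al. (2018) study insensitivity of higher order, but to errors in estimated nuisance functions. For linear SCMs, Pearl (2004) counts the distinct sets of assumptions that support a claim, and Sankararaman et al. (2019) study perturbations of the data. Work on identification decides when bias can be removed altogether (Foygel et al., 2012; Dörfler et al., 2024; Hollering et al., 2026).

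The closest work to ours is that of Cinelli et al. (2019). They define sensitivity curves for arbitrary acyclic linear SCMs, give an algorithm for deriving them, and study all connected models with three and four nodes. Their framework raises a question that, to our knowledge, has not been addressed: if an assumption is needed for identification, how insensitive to it can the graph make the conclusion? Our contributions are as follows.

1. We show that a *single untestable* violation of an identified model can give a sensitivity curve whose only non-constant term is $C\epsilon^r$, with $r$ linear in the number of nodes. The graph forces this at almost all parameter values.
2. We prove a limit valid for all acyclic graphs and all smooth estimands. If a coefficient is not identified up to finitely many values once $k$ directed or bidirected edges are added, its generic bias has order at most $1+\min\{k(n-2),\binom n2\}$.
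3. We attain this limit up to a factor $1-o(1)$ for $k=o(n)$, and up to a constant factor for all $k$, using testable violations. For $k=1$, the largest possible order lies between $n-6$ and $n-1$.

Section 2 fixes notation, and Section 3 defines the order of bias. Section 4 constructs flat sensitivity curves. Section 5 gives the general limit, and Section 6 shows that it is nearly attained. Proofs are in the Appendix.

## 2. Preliminaries

We consider acyclic linear SCMs $V=\Lambda V+U$ on $n$ observed variables, whose errors $U$ have positive definite covariance matrix $\mathcal E$. The observed covariance matrix is $\Sigma=(I-\Lambda)^{-1}\mathcal E(I-\Lambda)^{-\top}$. A directed edge $a\to b$ carries the coefficient $\lambda_{ab}=\Lambda_{ba}$, and a bidirected edge $a\leftrightarrow b$ carries the error covariance $\epsilon_{ab}$. Missing edges carry zero. Error variances are free parameters, and we do not standardize.

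We identify nodes with their random variables. Nodes joined by a bidirected edge are *siblings*, and a node without parents is a *root*.

Given candidate coefficients $\Lambda'$, the *residual* of node $b$ is $U'_b=b-\sum_{a\in Pa(b)}\lambda'_{ab}a$. The residuals have the positive definite covariance matrix $(I-\Lambda')\Sigma(I-\Lambda')^\top$, which gives a standard fact (see Foygel et al., 2012).

**Lemma 1.** *The coefficients $\Lambda'$ belong to a parameter value with covariance matrix $\Sigma$ iff the residuals of every two distinct non-siblings are uncorrelated. That parameter value is then unique.*

A coefficient $\lambda$ is *finitely identifiable* if it satisfies an identity $\sum_jP_j(\Sigma)\lambda^j=0$, where the $P_j$ are polynomials that do not all vanish identically on the model. At almost every parameter value, only finitely many values of $\lambda$ are then compatible with $\Sigma$. This is the algebraic identifiability of García-Puente et al. (2010).

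## 3. Sensitivity analysis and the order of bias

Following Cinelli et al. (2019), we compare an original model $G_O$ with an alternative model $G_A$. Here $G_A$ is acyclic and is obtained by adding $k$ edges to $G_O$. We call these edges *violations*. Their parameters form the vector $\theta$, and all other parameters form the vector $\eta$. A point $(\eta,0)$ is a *baseline value*.

An *estimand* $ES$ is any smooth function on an open set of covariance matrices. Its bias for a target coefficient $\lambda$ is
$$B(\eta,\theta)=ES(\Sigma(\eta,\theta))-\lambda .$$
This includes estimands that try to detect the violations and correct for them.

**Definition 1** (Order of bias)**.** *The bias has order at least $r$ if there is a non-empty open set of values $\eta$ for which $B$ is defined near $(\eta,0)$ and all its derivatives of orders $0,\dots,r-1$ vanish at $(\eta,0)$. It has order at most $r$ if it does not have order at least $r+1$.*

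Thus order at least $r$ means that $B=O(\|\theta\|^r)$ without fine-tuning of $\eta$.

Consider the chain $z\to x\to y$ with bidirected edges $z\leftrightarrow x$ and $z\leftrightarrow y$. For standardized variables, regressing $y$ on $x$ and $z$ estimates $\lambda_{xy}$ with bias $-\epsilon_{zx}\epsilon_{zy}/(1-\sigma_{zx}^2)$ (Cinelli et al., 2019, Eq. 4). The order is one if one bidirected edge is in dispute, and two if both are. As with M-bias, the order does not exceed the number of violations. For the classical estimands under confounding, this is always so.

**Proposition 1.** *Suppose the $k$ violations are bidirected. Let $ES$ be the coefficient of $x$ in a regression of $y$ on observed variables, by least squares or with as many observed instruments as regressors. Then the bias of $ES$ for $\lambda_{xy}$ is identically zero or has order at most $k$.*

In particular, a single confounding edge biases such an estimand either at first order or not at all.

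Now let there be one violation, with parameter $\epsilon$. A *sensitivity curve* is a smooth function $F$ such that $\lambda=F(\Sigma,\epsilon)$ near the baseline values under consideration. We write $\lambda(\epsilon)$ when $\Sigma$ is fixed. Such curves matter most when the data cannot reveal $\epsilon$.

**Definition 2** (Untestable violation)**.** *The violation is untestable on an open set $O$ of values $\eta$ if there is a smooth family of parameter values $\gamma(\eta,\epsilon)$ of $G_A$, defined for $\eta\in O$ and $\epsilon$ in an interval around zero, such that $\gamma(\eta,0)=(\eta,0)$ and $\gamma(\eta,\epsilon)$ has violation $\epsilon$ and covariance matrix $\Sigma(\eta,0)$.*

Proposition 1 might suggest that every non-constant sensitivity curve has non-zero slope at the origin for generic data. We show next that this is false.

## 4. Flat sensitivity curves

We first describe the mechanism. Two nodes $u$ and $v$ have residuals that depend on $\epsilon$, and we observe these residuals through their partial covariances with *probe* variables $z_j$. The graph forces two proportionalities. On odd probes, the residual of $u$ equals that of $v$ times a multiple of $\epsilon$. On even probes, the residual of $v$ equals that of $u$ times an observable constant.

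We then add a chain of nodes $w_0,w_1,\dots$, each forced to copy its predecessor up to scale, alternately on the odd and on the even probes. A change in the residual of $u$ enters the chain at $w_0$. It is reproduced as a multiple of the residual of $v$, then of $u$, then of $v$, and so on. Every two steps contribute a factor of $\epsilon$.

Formally, fix $r\ge1$ and put $d=2r$. The roots are $s$, $p_0,\dots,p_d$ and $q_1,\dots,q_d$. The other nodes are $u$, $v$, $w_0,\dots,w_d$ and $z_0,\dots,z_d$. Let $x_l$ denote $u$ for even $l$ and $v$ for odd $l$. Table 1 lists the directed edges and all bidirected edges that meet a root.

| Node | Parents | Siblings among the roots |
|---|---|---|
| $u$ | $s$; $q_j$ for odd $j$ | $p_0$; $q_j$ for odd $j$ |
| $v$ | $q_j$ for even $j$ | $s,p_0$; $q_j$ for even $j$ |
| $w_l$ | $q_j$ for $j+l$ odd and $j+l<d$; if $l\ge1$, also $x_l,s,p_0$ | $p_l,p_{l+1}$; $q_j$ for $j+l$ odd |
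| $z_j$ | $p_l$ for $j+l$ even and $j+l\le d$; if $j$ is odd, also $s$ | its parents; $q_{j-1},q_j$ |

*Table 1: The original model $G_O$. Symbols whose index is out of range are omitted.*

No two roots are siblings. Any two non-roots are siblings, except for the pairs
$$\{u,z_j\},\ \{v,z_j\}\quad(0\le j\le d),\qquad \{w_l,z_j\}\quad(j+l\le d).\tag{1}$$
The model $G_A$ adds the single edge $s\leftrightarrow u$, which represents confounding of the effect of $s$ on $u$. The target is $\lambda=\lambda_{uw_d}$.

With the convention $w_{-1}=v$, define the observable ratios
$$\kappa=\frac{\sigma_{p_0v}}{\sigma_{p_0u}},\qquad \kappa_l=\frac{\sigma_{p_lw_l}}{\sigma_{p_lw_{l-1}}}\quad(0\le l\le d).$$

**Theorem 1** (Flat curves)**.** *In this model on $8r+6$ nodes, let $\Sigma$ be generated by any parameter value of $G_A$ at which the bidirected edges of $G_O$ have non-zero parameters. For every real $\epsilon$, exactly one parameter value of $G_A$ has covariance matrix $\Sigma$ and $\epsilon_{su}=\epsilon$. It is a rational function of $(\Sigma,\epsilon)$, and its target coefficient is*
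$$\lambda(\epsilon)=\lambda(0)-\kappa^{r+1}\kappa_0\kappa_1\cdots\kappa_d\left(\frac{\epsilon}{\sigma_{sv}}\right)^{r},\tag{2}$$
*where $\kappa$, all $\kappa_l$ and $\sigma_{sv}$ are non-zero.*

The model therefore has the usual features of a well-posed sensitivity analysis. Every parameter of $G_O$ is generically identified, the violation is untestable, and $\epsilon$ is an admissible sensitivity parameter. Yet the first $r-1$ derivatives of the curve vanish at the origin, for every such $\Sigma$.

An analysis based on those derivatives would report no sensitivity. For odd $r$, however, every real value of the effect is compatible with the data. The change can also be abrupt. When the ratios equal one, the effect moves by at most $2^{-r}$ for $|\epsilon|\le|\sigma_{sv}|/2$, and by at least $2^r$ for $|\epsilon|\ge2|\sigma_{sv}|$.

For even $r$, the baseline estimate is a sharp one-sided bound on the effect, whatever the sign or strength of the confounding.

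## 5. A limit on the order of bias

How much further can Theorem 1 be pushed? The degree of the curve gives little guidance. Appendix D exhibits a model and a covariance matrix whose curve is a monomial of degree *exponential* in $n$. The next result shows that such flatness is confined to exceptional parameter values.

**Theorem 2** (Limit on robustness)**.** *Let $G_A$ be acyclic, with $n$ nodes and $k$ violations, each directed or bidirected. If $\lambda_{xy}$ is not finitely identifiable in $G_A$, then the bias of every estimand for $\lambda_{xy}$ has order at most*
$$1+\min\left\{k(n-2),\ \binom n2\right\}.$$

The proof finds a direction in parameter space that changes $\lambda_{xy}$ and leaves $\Sigma$ fixed. No estimand can respond to this change, so it passes entirely into the bias. Its size is a determinant.

A violation $a\leftrightarrow b$ can enter $2(n-2)$ rows of that determinant. It does so only through $n-2$ copies of the covariance matrix of $(U_a,U_b)$, and we show that each copy adds at most one to the order of vanishing, even after cancellations. This gives the sharp leading constant.

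For sensitivity curves, Theorem 2 says how many derivatives must be checked.

**Corollary 1.** *Suppose a single violation in an $n$-node model is untestable on $O$, and the target has a sensitivity curve there. If the first $n-1$ derivatives of the curve vanish at the origin for every $\eta\in O$, then the curve is constant near the origin for every $\eta\in O$.*

By Theorem 1, the number $n-1$ cannot be replaced by anything smaller than $\lfloor(n-6)/8\rfloor$. In the worst case, $\Theta(n)$ derivatives are necessary and sufficient.

## 6. Attaining the limit

Theorem 2 allows each violation to contribute about $n$ to the order. We now show that all violations can do so at once. We place the violations along a path, so that the two ends of the path are linked only through their product. A sequence of instrumental variable regressions then passes its error across this path, once per regression.

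Fix $k,m\ge1$. The roots are $C=\{c_0,\dots,c_k\}$, a node $h$, and three nodes $t_i$ indexed modulo 3. The other nodes are $v_1,\dots,v_m$, with $Pa(v_i)=C\cup\{t_i\}$. Let $a_i$ denote $c_0$ for odd $i$ and $c_k$ for even $i$. The bidirected edges of $G_O$ join

- $h$ to $c_0,c_k,t_0,t_1,t_2$;
- $v_i$ to $a_i,t_i,t_{i+1}$;
- $v_i$ to $v_j$ whenever $|i-j|\ge2$.

The violations are $c_{j-1}\leftrightarrow c_j$, with parameters $\theta_j$, for $1\le j\le k$. The target $\lambda$ is the coefficient of $a_{m+1}\to v_m$.

To define the estimand, regress $v_1$ on its parents with instruments $C\cup\{h\}$. For $i=2,\dots,m$, regress $v_i$ on its parents, using as instruments $h$, the nodes of $C\setminus\{a_i\}$, and the residual of the previous regression. Let $ES$ be the resulting estimate of $\lambda$.

**Theorem 3** (Near-optimal robustness)**.** *In this model on $m+k+5$ nodes, $\lambda$ is not finitely identifiable in $G_A$. Near every baseline value at which the bidirected edges of $G_O$ have non-zero parameters, the bias of $ES$ is $(\theta_1\cdots\theta_k)^m$ times a smooth non-vanishing function.*

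Unlike the violation in Theorem 1, these violations are testable, since they are covariances between roots. Knowing their values nevertheless leaves the target unidentified.

Let $R(n,k)$ be the largest order of bias over all acyclic models with at most $n$ nodes and at most $k$ violations, all coefficients not finitely identifiable in $G_A$, and all estimands.

**Corollary 2.** *For $1\le k\le n-6$,*
$$k(n-k-5)\ \le\ R(n,k)\ \le\ k(n-2)+1 .$$
*Hence $R(n,k)=(1-o(1))\,kn$ for $k=o(n)$. Uniformly in $k\ge1$, $R(n,k)=\Theta(n\min\{k,n\})$ as $n\to\infty$.*

The displayed bounds are Theorem 2 and Theorem 3 with $m=n-k-5$. For the last statement, apply Theorem 3 with $\min\{k,\lfloor(n-5)/2\rfloor\}$ violations and use both terms of the minimum in Theorem 2.

## 7. Conclusion

We determined, asymptotically, how insensitive a path coefficient can be to assumptions that its identification requires. Regression and standard instrumental variables gain at most one order per confounding violation. General estimands can gain about $n$ orders per violation when there are $o(n)$ violations, and no more. Linear growth persists for a single untestable violation of an identified model, which gives a reason to derive whole sensitivity curves instead of their slopes.

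Three questions remain open. For one untestable violation, our bounds differ by a factor of about eight. We do not know whether $k$ untestable violations can reach order $\Omega(kn)$. Finally, our examples have many bidirected edges, and sparse graphs may obey a smaller limit.

# Appendix

## A. Proof of Theorem 1

Fix $\Sigma$ as in the theorem and a real number $\epsilon$. We determine all candidates $\Lambda'$ that satisfy Lemma 1 and have $\epsilon'_{su}=\epsilon$, where $\epsilon'_{ab}=\operatorname{cov}(U'_a,U'_b)$. Unprimed edge parameters refer to the parameter value that generated $\Sigma$.

**Constraints involving roots.** A root equals its own residual, so the constraints between two roots hold for every candidate.

Call a pair $(\rho,b)$ of a root and a non-root *inert* if $\rho$ is uncorrelated with every parent of $b$. For an inert pair, $\epsilon'_{\rho b}=\sigma_{\rho b}=\epsilon_{\rho b}$ for every candidate. Table 1 gives the following inert pairs.

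- The parents of $u$, $v$, $w_0$ and $z_j$ are roots. Each of these nodes forms an inert pair with every root that is not its parent. In $G_A$, all of its parents are its siblings.
- For $l\ge1$, the roots correlated with $x_l$ are among $s$, $p_0$ and the $q_j$ with $j+l$ odd. Hence $w_l$ forms an inert pair with each $p_j$, $j\ge1$, and with each $q_j$, $j+l$ even.

The only root constraints that restrict $\Lambda'$ are therefore
$$\epsilon'_{sw_l}=\epsilon'_{p_0w_l}=0\qquad(1\le l\le d).\tag{3}$$
Moreover, $\sigma_{sv}$ and the covariances defining $\kappa$ and $\kappa_l$ belong to inert pairs of siblings in $G_O$. They are non-zero and equal the corresponding $\epsilon'$.

**Constraints involving probes.** Let $S=\{s,p_0,\dots,p_d\}$. For a linear combination $Y$ of observed variables, let $\varphi_j(Y)$ be the partial covariance of $Y$ and $z_j$ given $S$. The linear functional $\varphi_j$ vanishes on $S$, and
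$$\varphi_j(q_i)=\epsilon_{q_iz_j},\quad\text{which is non-zero iff } i\in\{j-1,j\}.\tag{4}$$
Since $Pa(z_j)\subseteq S$ and the members of $S$ are uncorrelated,
$$\operatorname{cov}(U'_b,U'_{z_j})=\varphi_j(U'_b)+\sum_{\rho\in S}\frac{\epsilon'_{\rho b}\,\epsilon'_{\rho z_j}}{\sigma_{\rho\rho}}.$$
Given (3), only common siblings of $b$ and $z_j$ in $G_A$ contribute to the sum. Each pair $\{b,z_j\}$ in (1) has exactly one common sibling $\rho$ in $S$. Grouping the pairs by $z_j$ and $\rho$ gives:

- $\rho=s$, with $j$ odd and $b\in\{u,v\}$;
- $\rho=p_0$, with $j$ even and $b\in\{u,v,w_0\}$;
- $\rho=p_l$ for $l\ge1$, with $j+l$ even, $j+l\le d$, and $b\in\{w_{l-1},w_l\}$.

This list covers (1) because $d$ is even, so that an odd sum $j+l\le d$ satisfies $j+l+1\le d$. There is exactly one group for each edge $\rho\to z_j$, and its constraints read
$$\varphi_j(U'_b)=-\epsilon'_{\rho b}\,\epsilon'_{\rho z_j}/\sigma_{\rho\rho}.\tag{5}$$

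The unknown $\lambda'_{\rho z_j}$ occurs only in its own group, through $\epsilon'_{\rho z_j}=\sigma_{\rho z_j}-\lambda'_{\rho z_j}\sigma_{\rho\rho}$. Every group has a member with $\epsilon'_{\rho b}\neq0$, whose equation determines this unknown. Eliminating it, and writing $\tau=\epsilon/\sigma_{sv}$, leaves exactly
$$\varphi_j(U'_u)=\tau\,\varphi_j(U'_v)\qquad(j\text{ odd}),\tag{6}$$
$$\varphi_j(U'_v)=\kappa\,\varphi_j(U'_u)\qquad(j\text{ even}),\tag{7}$$
$$\varphi_j(U'_{w_l})=\kappa_l\,\varphi_j(U'_{w_{l-1}})\qquad(j+l\text{ even},\ j+l\le d).\tag{8}$$

**Existence and uniqueness.** The equation $\epsilon=\sigma_{su}-\lambda'_{su}\sigma_{ss}$ determines $\lambda'_{su}$.

The functional $\varphi_0$ vanishes on all roots. Hence (7) for $j=0$ and (8) for $j=l=0$ contain no unknowns. They hold because the generating parameter value satisfies them.

Take (6) and (7) in the order $j=1,\dots,d$. By (4), equation $j$ determines the coefficient of $q_j$ in $u$ or $v$ from the coefficient found just before. Next, (8) with $l=0$ and $j=2,4,\dots,d$ determines the coefficient of $q_{j-1}$ in $w_0$.

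Applying (5) to the generating parameter value gives
$$\varphi_0(u)=\varphi_0(U_u)=-\frac{\epsilon_{p_0u}\epsilon_{p_0z_0}}{\sigma_{p_0p_0}}\ne0,\qquad 
\varphi_1(v)=\varphi_1(U_v)=-\frac{\epsilon_{sv}\epsilon_{sz_1}}{\sigma_{ss}}\ne0 .$$
For $l\ge1$, let $W_l$ be the span of $Pa(w_l)\setminus S$. We claim:

$(\ast)$ The functionals $\varphi_j$ with $j+l$ even and $j+l\le d$ form a coordinate system on $W_l$.

The first of them, $\varphi_0$ or $\varphi_1$, is non-zero on $x_l$ and vanishes on the other generators of $W_l$. Each remaining $\varphi_j$ is non-zero on exactly one $q$-parent of $w_l$, namely $q_{j-1}$, and every $q$-parent occurs once. The system is thus triangular with non-zero diagonal, which proves $(\ast)$.

For $l=1,\dots,d$ in turn, (8) and $(\ast)$ determine the coefficients of $Pa(w_l)\setminus S$. Then (3) determines those of $s$ and $p_0$, which do not enter (6)–(8).

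Every constraint has now been used. There is exactly one solution, and it is rational in $(\Sigma,\epsilon)$. Write $U_b(\epsilon)$ for its residuals.

**The curve.** Put $D_l=U_{w_l}(\epsilon)-U_{w_l}(0)$, a linear combination of the parents of $w_l$. Define
$$\delta_0=\kappa\kappa_0,\qquad \delta_l=\tau\kappa_l\delta_{l-1}\ \ (l\text{ odd}),\qquad \delta_l=\kappa\kappa_l\delta_{l-1}\ \ (l\ge2\text{ even}).$$
Write $Y\equiv_lY'$ if $Y-Y'$ lies in the span of $S\cup\{q_i:i>d-l\}$. By (4), this implies $\varphi_j(Y)=\varphi_j(Y')$ for all $j\le d-l$.

By (7) and (8), $\varphi_j(D_0)=\delta_0\,\varphi_j(U_u(\epsilon)-U_u(0))$ for all even $j$. Modulo $S$, both arguments lie in the span of the $q_i$ with $i$ odd, on which $\varphi_2,\varphi_4,\dots,\varphi_d$ are coordinates. Therefore
$$D_0\equiv_0\delta_0\,\big(U_u(\epsilon)-U_u(0)\big).\tag{9}$$

We prove by induction that, for $1\le l\le d$,
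$$D_l\equiv_l\delta_l\,U_{x_l}(\epsilon).\tag{10}$$
Both sides are $\equiv_l$ to elements of $W_l$, since every $q$-parent of $x_l$ that is not a parent of $w_l$ has index above $d-l$. By $(\ast)$, it suffices to compare their images under $\varphi_j$ for $j+l$ even and $j+l\le d$. For these $j$, Eq. (8) gives $\varphi_j(D_l)=\kappa_l\varphi_j(D_{l-1})$.

For $l=1$, the index $j$ is odd, and (6) at $\epsilon=0$ gives $\varphi_j(U_u(0))=0$. By (9) and (6),
$$\varphi_j(D_1)=\kappa_1\delta_0\,\varphi_j(U_u(\epsilon))=\delta_1\,\varphi_j(U_v(\epsilon)).$$
For $l\ge2$, the induction hypothesis gives
$$\varphi_j(D_l)=\kappa_l\delta_{l-1}\,\varphi_j(U_{x_{l-1}}(\epsilon))=\delta_l\,\varphi_j(U_{x_l}(\epsilon)),$$
where the last step is (6) for odd $l$ and (7) for even $l$. This proves (10).

Finally, take $l=d$ and compare the coefficients of $u$, using that the observed variables are linearly independent. We obtain
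$$\lambda(0)-\lambda(\epsilon)=\delta_d=\tau^r\kappa^{r+1}\kappa_0\cdots\kappa_d,$$
which is (2). $\square$

## B. Proof of Theorem 2, Proposition 1 and Corollary 1

We begin with two algebraic lemmas. Let $\mathcal R$ be a real polynomial ring, let $\mu,\nu,\epsilon$ be further indeterminates, and put $\Delta=\mu\nu-\epsilon^2$. Let $L_m$ be the $\mathcal R$-linear span of the products of at most $m$ factors from $\{\mu,\nu,\epsilon,\Delta\}$. Its elements can have degree $2m$ in $\epsilon$.

**Lemma 2.** *No non-zero element of $L_m$ is divisible by $\epsilon^{m+1}$.*

*Proof.* Replacing $\mu\nu$ by $\Delta+\epsilon^2$ does not increase the number of factors in any term. So every $f\in L_m$ is an $\mathcal R$-linear combination of products $\epsilon^l\mu^i\nu^j\Delta^h$ with $ij=0$ and $l\le m$.

If $f\ne0$, take the least $l$ that occurs with a non-zero coefficient. Divide by $\epsilon^l$ and set $\epsilon=0$. The surviving products become $\mu^{i+h}\nu^{j+h}$. These monomials are distinct because $ij=0$, so the result is non-zero. $\square$

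A *$\theta$-monomial of* a polynomial is a monomial in $\theta$ whose coefficient, a polynomial in the other variables, is non-zero.

**Lemma 3.** *Let $M$ be a square matrix whose entries are polynomials in the parameters of $G_A$, and suppose $f=\det M\neq0$. Assume that:*

1. *$f$ has degree at most $m$ in each directed violation;*
2. *for each bidirected violation $a\leftrightarrow b$, adding a symmetric $2\times2$ matrix $Z$ to the $\{a,b\}$ block of $\mathcal E$ adds $\sum_{i=1}^mP_iZQ_i$ to $M$, for matrices $P_i,Q_i$ that depend on neither $\mathcal E$ nor $Z$.*

*Then $f$ has a $\theta$-monomial in which every exponent is at most $m$.*

*Proof.* For each bidirected violation $e=\{a,b\}$, add new indeterminates $\mu_e$ and $\nu_e$ to $\epsilon_{aa}$ and $\epsilon_{bb}$. This does not change the set of $\theta$-monomials of $f$, because the substitution does not involve $\theta$ and is undone by setting the new indeterminates to zero. The matrices
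$$Z_e=\begin{pmatrix}\mu_e&\epsilon_{ab}\\ \epsilon_{ab}&\nu_e\end{pmatrix}$$
have disjoint sets of variables, even when violations share a node.

Fix $e$. By assumption, $M=M_0+P\operatorname{diag}(Z_e,\dots,Z_e)\,Q$ with $m$ blocks, where $M_0,P,Q$ do not involve $Z_e$. Expand the determinant of the sum and apply the Cauchy–Binet formula. This expresses $f$ as a linear combination of minors of the block diagonal matrix, with coefficients free of $Z_e$.

Each non-zero such minor is, up to sign, a product of at most $m$ minors of $Z_e$. Hence $f\in L_m$ with respect to $Z_e$, where $\mathcal R$ is the ring of all other variables.

Now process the violations one at a time, replacing the current polynomial by the coefficient of the lowest power of that violation. The polynomial stays non-zero and no degree increases. For an unprocessed bidirected violation, the operation acts only on coefficients in $\mathcal R$, so membership in $L_m$ is preserved. By assumption 1 and Lemma 2, every extracted power is at most $m$. $\square$

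### Proof of Theorem 2

Number the nodes in topological order and put $A=I-\Lambda$. Every infinitesimal change of $A$ can be written as $dA=NA$, with $N$ strictly lower triangular. Differentiating $\mathcal E=A\Sigma A^\top$ shows that $d\Sigma=0$ iff $d\mathcal E=N\mathcal E+\mathcal EN^\top$.

The directions within $G_A$ that preserve $\Sigma$ therefore correspond to the solutions $N$ of
$$(NA)_{ij}=0\qquad(j<i,\ j\notin Pa(i)),\tag{11}$$
$$(N\mathcal E+\mathcal EN^\top)_{ij}=0\qquad(i\neq j\text{ not siblings}).\tag{12}$$
Write this system as $J(N)=0$. It has $\binom n2$ unknowns, and its coefficients are affine in the parameters. Along a solution, $d\lambda_{xy}=-\ell(N)$, where $\ell(N)=(NA)_{yx}$.

We use the Jacobian criterion: in characteristic zero, the transcendence degree of a family of polynomials equals the rank of its Jacobian over the field of rational functions (see Ehrenborg & Rota, 1993). Since $\lambda_{xy}$ is not finitely identifiable, it is transcendental over the field generated by the entries of $\Sigma$. So $d\lambda_{xy}$ does not vanish on the kernel of $d\Sigma$, and $\ell$ is outside the row space of $J$ over the field of rational functions of the parameters.

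Choose rows of $J$ that form a basis of its row space, and append $\ell$. Then choose columns that give a square submatrix $M$ with $f=\det M\neq0$. Define $N$ by placing the cofactors of the last row of $M$ in the chosen positions, and zeros elsewhere. Then $J(N)=0$ and $\ell(N)=f$.

This $N$ defines a polynomial vector field $\xi$ on the parameter space, with $\xi\Sigma=0$ and $\xi\lambda_{xy}=-f$. For every estimand, the chain rule gives
$$\xi B=f .$$
Suppose $B$ has order at least $r\ge1$. Then $f$ vanishes to order at least $r-1$ on an open set of baseline values. Since $f$ is a polynomial, all its $\theta$-monomials have degree at least $r-1$.

The matrix $M$ has affine entries and at most $\binom n2$ rows. Thus $r-1\le\binom n2$.

For the other bound, we check the assumptions of Lemma 3 with $m=n-2$. A directed violation $a\to b$ occurs only in $A_{ba}$. In (11) and in $\ell$, it multiplies only the unknowns $N_{ib}$ with $i>b$. As $b\ge2$, it occurs in at most $n-2$ columns of $M$, which gives assumption 1.

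For a bidirected violation $a\leftrightarrow b$, add $Z$ to the $\{a,b\}$ block of $\mathcal E$. This does not affect (11) or $\ell$. The pair $\{a,b\}$ has no equation in (12), because $a$ and $b$ are siblings in $G_A$. The only equations that can change are those for $\{i,a\}$ and $\{i,b\}$ with $i\notin\{a,b\}$. When present, they change by the corresponding entries of $Z\,(N_{ia},N_{ib})^\top$. Each of the $n-2$ nodes $i$ thus contributes one term $P_iZQ_i$ with constant $P_i,Q_i$, which gives assumption 2.

By Lemma 3, $f$ has a $\theta$-monomial of degree at most $k(n-2)$. Hence $r-1\le k(n-2)$. $\square$

### Proof of Proposition 1

Let $X\ni x$ be the regressors and $W$ the instruments, with $W=X$ for least squares. By Cramer's rule, $B\det\Sigma_{WX}=\det M$, where $M$ is $\Sigma_{WX}$ with column $x$ replaced by $\Sigma_{Wy}-\lambda_{xy}\Sigma_{Wx}$.

We have $M=P\mathcal EQ$, where $P$ and $Q$ are polynomial in $\Lambda$ alone. If $\det M=0$, the bias vanishes identically. Otherwise, Lemma 3 with $m=1$ gives a $\theta$-monomial of $\det M$ of degree at most $k$, so $B$ cannot have order at least $k+1$. $\square$

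### Proof of Corollary 1

Let $F$ be the sensitivity curve and take $ES=F(\cdot,0)$. For small $\epsilon$,
$$B(\gamma(\eta,\epsilon))=F(\Sigma(\eta,0),0)-F(\Sigma(\eta,0),\epsilon),$$
which vanishes to order $n$ along $\epsilon=0$. The map $\gamma$ fixes the baseline values and preserves the coordinate $\epsilon$, so it is a local diffeomorphism at each $(\eta,0)$. Hence $B$ has order at least $n$.

By Theorem 2, $\lambda$ satisfies an identity $\sum_jP_j(\Sigma)\lambda^j=0$ in which some $P_j(\Sigma)$ is a non-zero polynomial in the parameters. The image of $\gamma$ contains an open set, and $\Sigma(\gamma(\eta,\epsilon))=\Sigma(\eta,0)$. So $P_j(\Sigma(\eta,0))$ is a non-zero polynomial in $\eta$.

For a dense set of $\eta\in O$, the continuous function $\epsilon\mapsto\lambda(\gamma(\eta,\epsilon))$ therefore takes finitely many values, and is constant. By continuity, it is constant for every $\eta\in O$. $\square$

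## C. Proof of Theorem 3

We work near a baseline value as in the theorem. Write $U_i$ for the error of $v_i$, and put $\alpha_i=\epsilon_{a_iv_i}$ and $K=\Sigma_{CC}^{-1}$. Since $\Sigma_{CC}$ is tridiagonal,
$$\pi:=K_{c_0c_k}=\frac{(-1)^k\,\theta_1\cdots\theta_k}{\det\Sigma_{CC}}.$$
Define a linear combination of the parents of $v_i$ by
$$g_i=\sum_{c\in C}K_{a_ic}\,c+\beta_it_i,\qquad \beta_i=-\frac{\sum_{c\in C}K_{a_ic}\,\sigma_{ch}}{\sigma_{t_ih}} .$$
It has covariance one with $a_i$, and is uncorrelated with $h$, $C\setminus\{a_i\}$, $t_{i+1}$ and $t_{i+2}$. At $\theta=0$, we have $\beta_i=-\sigma_{a_ih}/(\sigma_{a_ia_i}\sigma_{t_ih})\ne0$.

**The compatible parameter values.** The covariance matrix between $C\cup\{h\}$ and $C\cup\{t_i\}$ is block triangular and invertible. Hence the candidate residuals of $v_i$ that are uncorrelated with $h$ and $C\setminus\{a_i\}$ are exactly
$$U'_i=U_i+f_ig_i,\qquad f_i\in\mathbb R .$$
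They are also uncorrelated with $t_{i+2}$, so they satisfy every constraint involving a root.

The remaining constraints of Lemma 1 are $\operatorname{cov}(U'_i,U'_{i+1})=0$. The only roots correlated with $U_i$ are $a_i,t_i,t_{i+1}$. Therefore
$$\operatorname{cov}(g_i,U_{i+1})=\pi\alpha_{i+1},\qquad \operatorname{cov}(g_{i+1},U_i)=\pi\alpha_i+\beta_{i+1}\epsilon_{t_{i+1}v_i},\qquad \operatorname{cov}(g_i,g_{i+1})=\pi .$$
For bounded $f_1$ and small $\theta$, the constraints thus have the unique solution
$$f_{i+1}=-\frac{\pi\,\alpha_{i+1}\,f_i}{\beta_{i+1}\epsilon_{t_{i+1}v_i}+\pi(\alpha_i+f_i)}\qquad(1\le i<m),\tag{13}$$
whose denominators are non-zero because $\pi=0$ at $\theta=0$. The coefficient of $a_{m+1}$ in $g_m$ is $\pi$, so the candidate's target coefficient is $\lambda'=\lambda-\pi f_m$.

**The target is not finitely identifiable.** Take $\theta$ small with all entries non-zero, so that $\pi\neq0$. By (13), $df_m/df_1\ne0$ at $f_1=0$. An interval of values of $\lambda$ is therefore compatible with $\Sigma$. This holds on a non-empty open set of parameter values, which rules out finite identifiability.

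**The bias.** The first regression also makes $U'_1$ uncorrelated with $a_1$, so it selects $f_1=-\alpha_1\neq0$. The later regressions solve exactly (13). They are non-singular, since the denominators in (13) are non-zero, so $ES$ is smooth.

Each step of (13) multiplies $f_i$ by $\pi$ times a smooth non-vanishing function. Hence $B=-\pi f_m$ is $\pi^m$ times such a function, and the formula for $\pi$ completes the proof. $\square$

## D. Exponential flatness at exceptional covariance matrices

The open set in Definition 1 and Corollary 1 cannot be replaced by a single point. To show this, we encode equations in the entries of $\Sigma$, a device taken from Dörfler et al. (2024).

Take nodes $v_0,\dots,v_m$ and roots $p_0,\dots,p_m$ and $q_2,\dots,q_m$, so that $n=3m+1$. The directed edges are $p_i\to v_i$ and $q_i\to v_i$, with coefficients $x_i$ and $y_i$. In $G_A$, all pairs are siblings except $\{v_i,v_j\}$ with $|i-j|\in\{1,2\}$. The violation is $p_0\leftrightarrow v_0$.

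For small $c>0$, let $\Sigma$ agree with the identity matrix except for the following entries and their transposes, where $2\le i\le m$:
$$\sigma_{p_0v_1}=\sigma_{p_{i-2}v_i}=\sigma_{v_{i-1}p_i}=\sigma_{p_{i-1}q_i}=c,\qquad \sigma_{v_0p_1}=\sigma_{v_{i-2}q_i}=-c .$$
This matrix is positive definite, and it is generated by $G_O$ with $\Lambda=0$. The condition $\epsilon_{p_0v_0}=\epsilon$ and the constraints of Lemma 1 become
$$x_0=-\epsilon,\qquad x_1=x_0,\qquad y_i=x_{i-2},\qquad x_i=x_{i-1}y_i .$$

Node by node, these are non-singular linear systems, and they remain so for nearby $\Sigma$ and small $\epsilon$. The violation is therefore untestable near this point, and $x_m$ has a sensitivity curve there.

At the chosen $\Sigma$, that curve is $(-\epsilon)^{e_m}$, where $e_0=e_1=1$ and $e_i=e_{i-1}+e_{i-2}$. Its order is exponential in $n$. By Corollary 1, there are arbitrarily close baseline values at which one of the first $n-1$ derivatives is non-zero.
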